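\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\xhdr}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{Approximate Path Auctions with Spare Edges:\\
Universal Truthfulness in Nearly Linear Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nisan and Ronen asked whether the payments in a shortest-path auction can be
computed faster than by solving one shortest-path problem per winning edge. In
directed graphs, the VCG payments are as hard as all-pairs shortest paths, and the
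fast mechanism of Babaioff, Kleinberg and Slivkins is truthful only in expectation.
We show that truthfulness for \emph{every} outcome of the coin flips costs only a
polylogarithmic factor in expected time, if the buyer accepts a small loss and may
buy spare edges along with her path. Consider a directed graph with $n$ vertices,
$m$ edges and bids in $[1,W]$, in which no single edge separates $s$ from $t$. We
give a universally truthful mechanism that always buys a set containing an
$s$--$t$ path. The expected cost of the whole set is at most $1+\eps$ times the
optimum. The allocation and all payments are computed in expected time
$O(m\,\eps^{-2}\log^3(m/\eps)\log(nW))$. If spare edges are forbidden, we obtain
expected time $\tO(m\sqrt n/\eps)$.

Some use of the structure of the problem is necessary. Given only an exact
optimization oracle for a procurement problem with $m$ agents, a universally
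truthful mechanism needs $\Omega(m)$ calls in the worst case to reach any finite
approximation ratio. For truthfulness in expectation, one call is known to give
ratio $1+\eps$.
\end{abstract}

\section{Introduction}

A mechanism must decide whom to hire and what to pay. The second task appears to
be the more expensive one, since a truthful payment depends on what would have
happened had the agent bid differently, and each agent has her own counterfactual.
\citet{NR01} asked whether this overhead can be avoided.

\citet{BKS15} gave a very general answer: after a random change to the bids, one
call to a monotone allocation rule suffices for both tasks. Their mechanisms are
truthful \emph{in expectation}. With high probability a winner is simply paid her
own bid, and her incentive to inflate it is cancelled by a rare, large bonus. An
agent who dislikes risk, or who learns the coin flips, may therefore prefer to lie.
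The VCG mechanism has neither weakness. Nor does a \emph{universally truthful}
mechanism, which is a lottery over deterministic truthful mechanisms.

We ask whether the overhead can be removed while keeping this stronger guarantee.
For black-box reductions the answer is no. For the problem that prompted the
question, the answer is yes, up to polylogarithmic factors in expected time,
provided that a $1+\eps$ loss in expected cost and the purchase of spare edges are
allowed.

\subsection{Path auctions}

A buyer wants to connect a vertex $s$ to a vertex $t$ in a graph with $n$ vertices
and $m$ edges. Each edge is an agent, who incurs a private cost if she is bought.
As usual, no single edge separates $s$ from $t$. The VCG mechanism buys a shortest
path, and its payment to an edge $e$ is determined by the shortest path that avoids
$e$. Finding all these paths is the \emph{replacement paths} problem.

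In undirected graphs, this problem takes nearly linear time \citep{MMG89,HS01}. In
weighted directed graphs, it is equivalent to all-pairs shortest paths under
subcubic reductions \citep{VW18}. It can be \emph{approximated} in nearly linear
time \citep{Ber10}, but that does not give a truthful mechanism. If a payment
differs from the highest winning bid, then an agent whose cost lies between the two
gains by lying.

\xhdr{Our contributions.}
Our main result (Theorem~\ref{thm:main}) is a universally truthful mechanism for
directed graphs. For bids in $[1,W]$, it computes the allocation and all payments
in expected time
\[
  O\big(m\,\eps^{-2}\log^3(m/\eps)\,\log(nW)\big).
\]
Every edge is offered a price that does not depend on her bid, and is bought if her
bid is at most that price. The purchase always contains an $s$--$t$ path within a
factor $1+\eps$ of the shortest. It may also contain \emph{spare edges} outside
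this path. These are bought in the full sense: their owners incur their costs and
are paid. The expected cost of the entire purchase is at most $1+\eps$ times the
optimum. To our knowledge, this is the first universally truthful mechanism for
general directed graphs with a constant ratio and nearly linear expected time.

We do not reach nearly linear time when the purchase must be exactly a path. For
that version we give a universally truthful $(1+\eps)$-approximation with expected
time $\tO(m\sqrt n/\eps)$ (Theorem~\ref{thm:exactpath}). The direct implementation
of VCG takes time $\tO(mn)$.

\subsection{Blind estimates}

The \emph{threshold} of an agent is the bid below which she belongs to every
optimal solution. Call an estimate of the threshold \emph{blind} if it does not
depend on her own bid. Offering each agent a blind overestimate of her threshold
is truthful, and every agent of an optimal solution accepts. Two difficulties
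remain. Too many other agents may accept. Moreover, a fast algorithm must share its
work among the agents, and shared approximate computations tend to depend on every
bid.

\xhdr{Our contributions.}
We resolve the first difficulty for all procurement problems in which supersets of
feasible sets are feasible and no agent is indispensable. A small random scaling of
the bids makes the unwanted acceptances cheap in expectation
(Theorem~\ref{thm:generic}).

The second difficulty is the main one. We put the approximation into the
\emph{definition} of the price, and then compute that price exactly. In the
definition for an edge $e$, a competing path pays a small random penalty if it
leaves the shortest route to $e$ shortly before $e$. The definition is blind. The
penalties ensure that, as $e$ moves along the shortest path, each distance label
changes only a polylogarithmic number of times in expectation. The penalties are
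also local, so the few candidates for spare edges can be priced one at a time.

\subsection{Other contributions}

\xhdr{Power of randomization.}
\citet{BKS15} separated truthfulness in expectation from deterministic truthfulness
for bandit mechanisms, and asked for separations in other single-parameter domains.
We give one for offline procurement with an exact optimization oracle. Their
transformation attains ratio $1+\eps$ with one call. A universally truthful
mechanism with any finite ratio needs $\Omega(m)$ calls in the worst case
(Theorem~\ref{thm:oracle}).

\xhdr{Barriers to extensions.}
Two reductions indicate the limits of the main result. An exactly optimal,
universally truthful path auction solves the minimum-weight triangle problem, even
if spare edges are allowed (Theorem~\ref{thm:triangle}). A universally truthful
$1.1$-approximation for buying a bipartite perfect matching detects directed cycles
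of any fixed length (Theorem~\ref{thm:matching}).

\subsection{Map of the paper}

Related work and preliminaries are in Sections~\ref{sec:related}
and~\ref{sec:prelims}. Section~\ref{sec:generic} turns blind estimates into
mechanisms, and Section~\ref{sec:paths} proves the main result.
Section~\ref{sec:exactpath} treats the version without spare edges. The lower
bounds are in Section~\ref{sec:lower}, and open questions in
Section~\ref{sec:open}.

\section{Related work}\label{sec:related}

The closest work is that of \citet{BKS15}. Their path auction runs Dijkstra's
algorithm once, buys exactly a path, and has expected cost within $1+\eps$ of the
optimum. It is faster than ours and needs no spare edges, but it is truthful only
in expectation. It builds on the sampled payments of \citet{APTT04}. \citet{WS12}
characterized single-call mechanisms and their tradeoff between risk and
performance. \citet{BBS13} and \citet{DR21} proved communication lower bounds for
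computing the payments of a given allocation rule. Our lower bounds allow the
mechanism to choose any rule with the stated approximation ratio.

For replacement paths in weighted directed graphs, \citet{GL09} gave an
$O(mn+n^2\log\log n)$ algorithm, and \citet{HSB07} proved an $\Omega(m\sqrt n)$
lower bound in a restricted model. All-pairs shortest paths has recently been
brought to truly subcubic time \citep{AV26}, but we know of no nearly quadratic
algorithm. Faster replacement-path algorithms exist for unweighted graphs
\citep{RZ12} and planar graphs \citep{EPR10}; see \citet{HT26} for recent results.
Our sweep along the shortest path, which keeps the distance labels from one edge to
the next, follows \citet{Ber10}. His algorithm saves time by ignoring small
improvements to a label. Ours must process every improvement, because the price has
to equal its blind definition. We use noise to make small improvements rare.

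The probabilistic tool is familiar: under geometric noise, a near tie is not much
more likely than a clear win. It appears in online learning \citep{KV05} and graph
decomposition \citep{MPX13}, and is related to the isolation bounds of
\citet{BV06}. Counting label changes under random ranks goes back to
\citet{Coh97}. In mechanism design, \citet{DR14} used perturbations to turn
approximation schemes into mechanisms that are truthful in expectation.
\citet{Voc12} combined perturbations with the consensus technique of \citet{GH03}
to obtain a universally truthful approximation scheme for multi-unit auctions. The
aim of those two schemes is polynomial time for a hard allocation problem. Here the
allocation problem is easy, and the payments are the bottleneck.

\section{Preliminaries}\label{sec:prelims}

\xhdr{Covering domains.}
There is a set $E$ of $m$ agents and a family of \emph{feasible} subsets of $E$.
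Supersets of feasible sets are feasible, and $E\setminus\{e\}$ is feasible for
every $e$. Each agent has a private positive cost and submits a bid $b_e>0$. Her
utility is her payment, minus her cost if she is bought. For a vector $c$, let
$c(S)=\sum_{e\in S}c_e$, and let $\OPT(c)$ be the minimum of $c(S)$ over feasible
sets $S$.

\xhdr{Mechanisms.}
A mechanism always buys a feasible set. A deterministic mechanism is a
\emph{threshold mechanism} if each agent $e$ has a finite price that depends only
on $b_{-e}$. She is bought if she bids below it, and is not bought if she bids
above it. She is paid the price if bought, and nothing otherwise. These are exactly
the deterministic mechanisms that are truthful, individually rational, and pay
nothing to losers \citep{Mye81,AT01}.

A mechanism is \emph{universally truthful} if it is a distribution over threshold
mechanisms that does not depend on the bids. In particular, the term includes
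individual rationality for every outcome of the coin flips. A mechanism has
\emph{ratio} $\alpha$ if the set $S$ that it buys satisfies
$\mathbb E[b(S)]\le\alpha\,\OPT(b)$ for every $b$.

\xhdr{Thresholds.}
Fix a positive cost vector $c$. Let $R_e$ be the least cost of a feasible set
without $e$, and let $L_e$ be the optimum when $c_e$ is replaced by $0$. The
\emph{threshold} of $e$ is $\tau_e=R_e-L_e\ge0$. None of these three numbers
depends on $c_e$, and
\begin{equation}\label{eq:opt}
  \OPT(c)=\min\{R_e,\;L_e+c_e\}.
\end{equation}
Hence $e$ is in every optimal set if $c_e<\tau_e$, and in none if $c_e>\tau_e$.

\xhdr{Path auctions.}
Here $E$ is the edge set of a directed graph $G$ with $n$ vertices, and a set is
feasible if it contains a path from $s$ to $t\ne s$. Parallel edges are allowed. We
discard loops, and vertices that lie on no $s$--$t$ walk, so $n\le m+1$. Let
$d_H$ denote distance in a graph $H$. With respect to the costs $c$, put
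\[
  \phi(x)=d_G(s,x),\qquad \psi(x)=d_G(x,t),\qquad D=\phi(t).
\]
For $e=(u,v)$ we have $L_e=\min\{R_e,\phi(u)+\psi(v)\}$. By~\eqref{eq:opt},
\begin{equation}\label{eq:L}
  \tau_e>0\quad\Longrightarrow\quad L_e=\phi(u)+\psi(v)<D .
\end{equation}
The \emph{parent edge} of a vertex $y\ne s$ is the first edge $e=(x,y)$, in a
fixed order, with $\phi(x)+c_e=\phi(y)$. Parent edges form a shortest-path tree.
Let $P$ be the tree path to $t$. If $e\in P$ then $c_e\le\tau_e$. If $e\notin P$
then $c_e\ge\tau_e$ and $R_e=D$.

\xhdr{Running time.}
Time bounds are for bids in $[1,W]$; the mechanisms themselves do not depend on
$W$. Arithmetic, rounding and drawing a uniform random number take unit time. The
notation $\tO$ hides factors polylogarithmic in $mW/\eps$. Expectations are over
the coins of the mechanism, and the bounds hold for every input.

\section{From blind estimates to mechanisms}\label{sec:generic}

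This section applies to any covering domain. It reduces the design of a mechanism
to the following object.

\begin{definition}
A \emph{blind $\delta$-estimator} assigns a number $\pi_e$ to every agent $e$, for
every positive cost vector $c$, so that
\begin{enumerate}
\item $\pi_e$ does not depend on $c_e$;
\item $\tau_e\le\pi_e\le(1+\delta)\,\tau_e$.
\end{enumerate}
The estimator may use a random seed. Both properties must hold for every seed.
\end{definition}

Given $\eps\in(0,1]$, set
\begin{equation}\label{eq:params}
 \kappa=\frac{\eps}{5},\qquad
 J=\Big\lceil\frac1\kappa\ln\frac{4m}{\kappa}\Big\rceil,\qquad
 \theta=\frac{\kappa}{J},\qquad
 \delta=\frac\theta2 .
\end{equation}
Let the variables $Z_e\in\{0,\dots,J\}$ be independent of each other and of the
seed of the estimator, with $\Pr[Z_e\ge z]=(1-\kappa)^z$ for $0\le z\le J$. Then
\begin{equation}\label{eq:Z}
 \Pr[Z_e=J]\le\frac{\kappa}{4m},\qquad
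 \Pr[Z_e=z]\le 2\Pr[Z_e=z+1]\quad\text{for }z<J .
\end{equation}

\begin{mechanism}\label{mech:main}
The mechanism uses a blind $\delta$-estimator $\pi$.
\begin{enumerate}
\item Draw the $Z_e$ and set $\xi_e=1+\theta(J-Z_e)\in[1,1+\kappa]$.
\item Collect the bids and set $c_e=\xi_eb_e$.
\item Buy every agent $e$ with $c_e\le\pi_e(c)$, and pay her $\pi_e(c)/\xi_e$.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:generic}
In any covering domain, Mechanism~\ref{mech:main} has the following properties.
\begin{itemize}
\item[(a)] Its purchase always contains a feasible set of cost at most
$(1+\kappa)\OPT(b)$.
\item[(b)] It is universally truthful.
\item[(c)] It has ratio $1+\eps$.
\end{itemize}
\end{theorem}

Call $e$ \emph{borderline} if $\tau_e\le c_e\le(1+\delta)\tau_e$. The next lemma
will bound both the cost of the borderline agents and the time spent on them.

\begin{lemma}\label{lem:step}
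Suppose that $e$ is borderline and $Z_e<J$. Increasing $Z_e$ by one lowers $c_e$
by at most $\theta c_e$, and makes it strictly smaller than $\tau_e$.
\end{lemma}

\begin{proof}
The decrease is $\theta b_e$, which lies between $\delta c_e$ and $\theta c_e$
because $1\le\xi_e\le2$. The threshold is positive and does not change. The new
cost is at most $(1-\delta)(1+\delta)\tau_e<\tau_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $S^*$ be optimal for $c$. Each $e\in S^*$ has $c_e\le\tau_e\le\pi_e$ and is
bought. Also $b(S^*)\le\OPT(c)\le(1+\kappa)\OPT(b)$. This proves (a). For fixed
coins, $e$ is bought exactly when $b_e\le\pi_e/\xi_e$, and the right-hand side does
not depend on $b_e$. This proves (b).

For (c), let $S_0=\{e:c_e<\tau_e\}\subseteq S^*$. Every agent who is bought is in
$S_0$ or is borderline. Fix $e$ and condition on $Z_{-e}$. By Lemma~\ref{lem:step},
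at most one value $z$ of $Z_e$ makes $e$ borderline, and all larger values put $e$
in $S_0$. If $z<J$, then
\[
 \Pr[Z_e=z]=\tfrac{\kappa}{1-\kappa}\Pr[Z_e>z]\le2\kappa\Pr[e\in S_0\mid Z_{-e}].
\]
If $z=J$, then the probability is at most $\kappa/(4m)$. Moreover, whenever $e$ is
borderline, \eqref{eq:opt} gives
$b_e\le2\tau_e\le2R_e=2\OPT(c)\le4\OPT(b)$. Summing over $e$, the expected cost of
the purchase is at most
\[
 (1+2\kappa)\,\mathbb E[b(S_0)]+\kappa\,\OPT(b)
 \le(1+4\kappa+2\kappa^2)\,\OPT(b)\le(1+\eps)\,\OPT(b).\qedhere
\]
\end{proof}

\section{Path auctions in nearly linear expected time}\label{sec:paths}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$. Consider a path auction in a directed graph in which no single
edge separates $s$ from $t$, with spare edges allowed. There is a mechanism such
that:
\begin{itemize}
\item[(a)] it is universally truthful;
\item[(b)] its purchase always contains an $s$--$t$ path of cost at most
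$(1+\eps)\OPT(b)$, and the expected cost of the whole purchase is at most
$(1+\eps)\OPT(b)$;
\item[(c)] for bids in $[1,W]$, the purchase and all payments are computed in
expected time $O(m\,\eps^{-2}\log^3(m/\eps)\log(nW))$.
\end{itemize}
\end{theorem}

We use Mechanism~\ref{mech:main}, and proceed in four steps. We define a blind
estimator. We show that each estimate can be read off a local network. We evaluate
the estimates for all edges of $P$ together. Finally, we evaluate them separately
for the borderline edges outside $P$. The first three steps are valid for every
positive cost vector $c$ and every $\delta\in(0,1]$.

\subsection{A blind estimator}

Let $K=\lceil\log_2n\rceil$. The seed consists of independent variables
$Y_x\in\{0,\dots,K\}$, one for each vertex, with $\Pr[Y_x\ge k]=2^{-k}$ for
$0\le k\le K$. A \emph{scale} is a number $\sigma=2^r$ with $r\in\mathbb Z$. At
scale $\sigma$, the \emph{penalty} of a vertex $x$ is
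\[
  \eta(x)=\gamma\,(K-Y_x)\in[0,\delta\sigma/4],
  \qquad\text{where }\gamma=\frac{\delta\sigma}{4K},
\]
and \emph{slab $i$} is the set of vertices $x$ with
$i\sigma\le\phi(x)<(i+1)\sigma$.

Let $e=(u,v)$ be any edge. Its \emph{stem} at scale $\sigma$ is the sequence
$a_1,\dots,a_h=u$ of those vertices on the tree path to $u$ that lie in the slab of
$u$. They are consecutive on this path. The \emph{stem edges} are the tree edges
$e_l=(a_l,a_{l+1})$ for $l<h$, together with $e_h=e$. Let $H$ be $G$ without the
stem edges, and define
\begin{equation}\label{eq:Rsigma}
 R^\sigma_e=\min\Big\{d_H(s,t),\ \
   \min_{1\le l\le h}\big(\phi(a_l)+\eta(a_l)+d_H(a_l,t)\big)\Big\}.
\end{equation}
Thus a competitor of $e$ may avoid the stem edges altogether. Alternatively, it may
follow the tree to some $a_l$, pay the penalty there, and avoid them from then on.

\begin{definition}\label{def:pi}
If $\tau_e=0$, set $\pi_e=0$. Otherwise, call a scale $\sigma$ \emph{sufficient}
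for $e$ if $R_e^\sigma-L_e\le\sigma$, and set $\pi_e=R_e^\sigma-L_e$ for the
smallest sufficient scale.
\end{definition}

\begin{lemma}\label{lem:blind}
Definition~\ref{def:pi} gives a blind $\delta$-estimator. If $\tau_e>0$, then the
smallest sufficient scale exists and lies in $[\tau_e,4\tau_e)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:sandwich}
 R_e\le R_e^\sigma\le R_e+\delta\sigma/4 .
\end{equation}
Each finite term in~\eqref{eq:Rsigma} is at least the length of an $s$--$t$ walk
that avoids $e$. This gives the lower bound. Now let $Q$ be a shortest $s$--$t$
path that avoids $e$. If $Q$ has no stem vertex, then it lies in $H$. Otherwise,
let $a_l$ be the last stem vertex that it visits. The part of $Q$ before $a_l$ has
length at least $\phi(a_l)$. The part after $a_l$ lies in $H$, since every stem
edge other than $e$ ends in a stem vertex. This gives the upper bound.

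Suppose that $\tau_e>0$. By~\eqref{eq:sandwich}, no scale below $\tau_e$ is
sufficient, and every scale $\sigma\ge2\tau_e$ is sufficient. So the smallest one
lies in $[\tau_e,4\tau_e)$, and $\tau_e\le\pi_e\le(1+\delta)\tau_e$.

It remains to check blindness. The distance $\phi(u)$ does not depend on $c_e$, and
every walk from $s$ that uses $e$ is longer than $\phi(u)$. Hence the set of
vertices with $\phi(x)\le\phi(u)$, their distances and their parent edges are the
same in $G$ as in $G-e$. So the stem and the values $\phi(a_l)$ do not depend on
$c_e$. Neither do $L_e$, $\tau_e$, or the distances in $H$.
\end{proof}

\subsection{A local formula}\label{sec:local}

Give an edge $e=(x,y)$ the \emph{reduced length} $\phi(x)+c_e-\phi(y)\ge0$. The
reduced length of a walk from $x$ to $t$ equals its length plus $\phi(x)-D$. In
particular, the reduced distance from $x$ to $t$ is
\[
 \chi(x)=\phi(x)+\psi(x)-D\ge0 .
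\]

Fix a scale $\sigma$ and an edge $f$ with $\tau_f>0$. Let $a_1,\dots,a_h$ be its
stem, lying in slab $i$, and let $e_1,\dots,e_h=f$ be its stem edges. Call an index
$j\in\{1,\dots,h\}$ \emph{admissible} if $j=h$ or $f\in P$. For admissible $j$ we
have $\tau_{e_j}>0$, and the stem of $e_j$ is $a_1,\dots,a_j$.

The \emph{window} $U$ is the union of slabs $i$ and $i+1$. A vertex is \emph{early}
if it lies in a slab before the window, and \emph{late} if it lies in a slab after
it. By~\eqref{eq:L} we have $\phi(a_h)<D$, so $t$ is not early.

Define a network $N$ on $U$ and two new vertices $s^*,t^*$. Take every edge
$(x,y)\notin\{e_1,\dots,e_h\}$ such that $x$ is not late and $y$ is not early, with
its reduced length. If $x$ is early, replace it by $s^*$. If $y$ is late, replace
it by $t^*$ and add $\chi(y)$ to the length. Finally, add an arc $(s^*,s)$ of
length $0$ if $s\in U$, and an arc $(t,t^*)$ of length $0$ if $t\in U$. For
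$0\le j\le h$, define
\begin{align*}
 \lambda_j(x)&=\min\Big\{d_N(s^*,x),\ \min_{1\le l\le j}
       \big(\eta(a_l)+d_N(a_l,x)\big)\Big\},\\
 \mu_j&=\min\Big\{\lambda_j(t^*),\ \min_{j<l\le h}\lambda_j(a_l)\Big\}.
\end{align*}
The network does not depend on $j$. Increasing $j$ adds one source and removes one
target.

\begin{lemma}\label{lem:local}
For every admissible $j$ we have $\mu_j\le R^\sigma_{e_j}-D$. Equality holds if
$\mu_j\le\sigma$.
\end{lemma}

\begin{proof}
Let $H_j=G-\{e_1,\dots,e_j\}$. Call $s$ a source with penalty $0$, and each $a_l$
with $l\le j$ a source with penalty $\eta(a_l)$. The \emph{value} of a walk from a
source to $t$ is the penalty plus the reduced length. By~\eqref{eq:Rsigma},
$R^\sigma_{e_j}-D$ is the least value of such a walk in $H_j$.

Take a walk of least value. If it has an early vertex, discard the penalty and the
part before the last early vertex. Then stop at the first vertex $y$ that is late,
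or equals $t$, or belongs to $\{a_{j+1},\dots,a_h\}$. The remaining piece uses no
$e_l$ with $l\le j$, because it lies in $H_j$. It uses no $e_l$ with $l>j$, because
it would have stopped at $a_l$. So it gives a walk in $N$ that is counted in
$\mu_j$, after adding the arcs $(s^*,s)$ and $(t,t^*)$ where needed. The discarded
beginning contributed a nonnegative amount, and the discarded end contributed at
least $\chi(y)$. This proves the inequality.

Now suppose that $\mu_j\le\sigma$, and take a path in $N$ that attains $\mu_j$. We
turn it into a walk in $H_j$ of value $\mu_j$. Drop the arcs $(s^*,s)$ and
$(t,t^*)$ if they occur, and replace the other arcs by the original edges. There
are three ways in which the result may need to be extended.
\begin{itemize}
\item If it starts at an early vertex, prepend the tree path to that vertex. This
path has reduced length $0$. All its vertices are early, so it has no stem edge.
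\item If it ends at $a_l$ with $l>j$, then $f\in P$. Append the part of $P$ after
$a_l$, which has reduced length $0$ and lies in $H_j$.
\item If it ends at a late vertex $y$, append a shortest path from $y$ to $t$ in
$G$. Its reduced length $\chi(y)$ has already been counted, so
$\chi(y)\le\sigma$. This path visits no stem vertex $a_l$, since otherwise
\[
 \chi(y)=\phi(y)+d_G(y,a_l)+\psi(a_l)-D\ \ge\ \phi(y)-\phi(a_l)+\chi(a_l)\ >\ \sigma .
\]
Hence it has no stem edge.
\end{itemize}
It follows that $R^\sigma_{e_j}-D\le\mu_j$.
\end{proof}

If $\mu_j\le\sigma$, the lemma gives $R^\sigma_{e_j}$ exactly. If $\mu_j>\sigma$,
then $\sigma$ is not sufficient for $e_j$, because $L_{e_j}<D$. So labels above
$\sigma$ never have to be computed.

\xhdr{Building the network.}
Let $\operatorname{vol}(U)$ be the sum of the in- and out-degrees of the vertices
of $U$ in $G$. Once the vertices are sorted by $\phi$, the stem and the arcs that
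meet $U$ can be listed in time $O(\operatorname{vol}(U)+\log m)$. All other arcs go
directly from $s^*$ to $t^*$, and only the shortest matters. An edge $(x,y)$ gives
such an arc exactly when
\[
 \lfloor\phi(x)/\sigma\rfloor+1\le i\le\lfloor\phi(y)/\sigma\rfloor-2 ,
\]
and the length of the arc depends only on the edge. One pass over the nonempty
slabs, with a heap of the edges whose interval contains the current slab, finds the
shortest such arc for every slab. This preprocessing takes time $O(m\log m)$ per
scale.

\subsection{Pricing the shortest path}

Say that the label of $x$ \emph{drops} at step $j\ge1$ if
$\lambda_j(x)<\lambda_{j-1}(x)$ and $\lambda_j(x)\le\sigma$. Without penalties, a
label could drop at every step.

\begin{lemma}\label{lem:drops}
Fix $c$, $\sigma$ and $f$. For each vertex $x$ of $N$, the expected number of steps
at which its label drops is at most $8K/\delta+3$.
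\end{lemma}

\begin{proof}
The stem and the network depend only on $c$, $\sigma$ and $f$, and not on the seed.
Call a drop \emph{large} if $\lambda_j(x)\le\lambda_{j-1}(x)-\gamma$; this includes
the case $\lambda_{j-1}(x)=\infty$. Labels are nonnegative and nonincreasing in
$j$, and they are at most $\sigma$ after a drop. So there are at most
$\sigma/\gamma+1$ large drops.

Fix $j$ and condition on all of the seed except $Y_{a_j}$. This determines
$\lambda_{j-1}(x)$. If the label drops at step $j$ when $Y_{a_j}=k<K$, then it has
a large drop when $Y_{a_j}=k+1$, since the penalty of $a_j$ is smaller by $\gamma$.
Also $\Pr[Y_{a_j}=k]\le2\Pr[Y_{a_j}=k+1]$. Therefore
\[
 \Pr[\text{drop at step }j]\le2\Pr[\text{large drop at step }j]+2^{-K}.
\]
Summing over the $h\le n\le2^K$ steps gives $2(\sigma/\gamma+1)+1=8K/\delta+3$.
\end{proof}

\begin{lemma}\label{lem:winners}
For every $c\in[1,2W]^E$ and $\delta\in(0,1]$, the values $\pi_e$ for all $e\in P$
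can be computed exactly in expected time $O(\delta^{-1}m\log^2m\,\log(nW))$.
\end{lemma}

\begin{proof}
Compute $\phi$, $\psi$ and the tree. For $e\in P$ we have $1\le\tau_e\le2nW$, and
$L_e$ is given by~\eqref{eq:L}. By Lemma~\ref{lem:blind}, it is enough to examine
the $O(\log(nW))$ scales in $[1,8nW]$.

Fix such a scale. For each slab that contains the tail of an edge of $P$, let $f$
be the last such edge, and build its network $N$. The stem edges of $f$ are all the
edges of $P$ with a tail in this slab, and all their indices are admissible.

We maintain the labels $\lambda_j(x)$ that are at most $\sigma$, for
$j=0,1,\dots,h$. For $j=0$, run Dijkstra's algorithm from $s^*$. At step $j\ge1$,
run it from $a_j$ with initial label $\eta(a_j)$, and queue a vertex only if its
label strictly improves to a value at most $\sigma$. This finds every drop. Indeed,
if the label of $x$ drops, then so does the label of every vertex on a shortest
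path in $N$ from $a_j$ to $x$. We keep the labels of $t^*,a_{j+1},\dots,a_h$ in a
second heap. It gives $\mu_j$, or shows that $\mu_j>\sigma$. By
Lemma~\ref{lem:local}, we learn whether $\sigma$ is sufficient for $e_j$ and, if
so, the value $R^\sigma_{e_j}$.

After step $0$, a vertex is scanned only when its label drops. A scan takes
$O(\log m)$ time per outgoing arc, plus $O(\log m)$. By Lemma~\ref{lem:drops}, the
expected time for one network is $O(\operatorname{vol}(U)\,(K/\delta)\log m)$. Each
vertex lies in at most two windows of a given scale, so the volumes sum to $O(m)$.
\end{proof}

\subsection{Pricing the spare edges}

For $e=(u,v)\notin P$, the threshold $\tau_e=\max\{0,D-\phi(u)-\psi(v)\}$ is known.
If $e$ is not borderline, then $c_e>(1+\delta)\tau_e\ge\pi_e$, so she is not bought
and we do not need $\pi_e$. If $e$ is borderline, we must compute $\pi_e$ exactly:
it is the price that she would receive after lowering her bid and joining $P$.

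Different borderline edges may have unrelated stems, so we do not share work among
them. Instead we show that their windows have little overlap. From here on, $c$ and
$\delta$ are those of Mechanism~\ref{mech:main}.

\begin{lemma}\label{lem:overlap}
Fix the bids, a scale $\sigma$ and a vertex $x$. For $e=(u,v)$, let $A_e$ be the
event that $e$ is borderline, $\sigma\in[\tau_e,4\tau_e)$, and
$|\phi(u)-\phi(x)|<2\sigma$. Then $\sum_e\Pr[A_e]\le100$.
\end{lemma}

\begin{proof}
Let $B_e$ be the event that $e\in P$, $c_e>\sigma/8$ and
$|\phi(u)-\phi(x)|<3\sigma$. The edges for which $B_e$ holds lie on one shortest
path. The values of $\phi$ at their tails are more than $\sigma/8$ apart, and lie
in an interval of length $6\sigma$. So at most $49$ of the events $B_e$ hold at
once.

Suppose that $A_e$ holds and $Z_e<J$. Then $\sigma/4<c_e\le2\sigma$. Increase $Z_e$
by one. By Lemma~\ref{lem:step}, the new cost of $e$ is below its threshold, so $e$
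lies on the new path $P$. The cost falls by at most $\theta c_e\le c_e/2\le\sigma$.
Hence it stays above $\sigma/8$, and $\phi(x)$ changes by at most $\sigma$. The
value $\phi(u)$ does not change. Thus $B_e$ holds after the increase.

This change of the vector $Z$ is injective. By~\eqref{eq:Z},
$\Pr[A_e]\le2\Pr[B_e]+1/m$. Summing over $e$ gives at most $2\cdot49+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Mechanism~\ref{mech:main} with the estimator of Definition~\ref{def:pi}. Parts
(a) and (b) follow from Theorem~\ref{thm:generic} and Lemma~\ref{lem:blind}.

For (c), note that $c\in[1,2W]^E$ is independent of the seed of the estimator, and
that $\delta^{-1}=O(\eps^{-2}\log(m/\eps))$. So Lemma~\ref{lem:winners} prices the
edges of $P$ within the stated time.

The borderline edges outside $P$ are found in time $O(m)$. For each such edge $f$,
and each of the two scales in $[\tau_f,4\tau_f)$, build the network of $f$ and
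compute $\mu_h$. This takes one run of Dijkstra's algorithm from all sources at
once, in time $O(\operatorname{vol}(U)\log m)$. Lemmas~\ref{lem:blind}
and~\ref{lem:local} then give $\pi_f$.

All these scales lie in $[1/2,8nW]$. Charge each run to the vertices of its window,
in proportion to their degrees. A vertex $x$ is charged by $f$ at scale $\sigma$
only if the event $A_f$ of Lemma~\ref{lem:overlap} holds. So $x$ is charged at most
$100$ times per scale in expectation. Including the preprocessing of
Section~\ref{sec:local}, the expected time for these edges is
$O(m\log m\,\log(nW))$.
\end{proof}

\section{Buying exactly a path}\label{sec:exactpath}

Without spare edges we use a different mechanism. We round the bids, so that an
approximate threshold usually determines the exact payment. The exceptional edges
are handled one by one.

\begin{theorem}\label{thm:exactpath}
Let $\eps\in(0,1]$. For path auctions in directed graphs in which no single edge
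separates $s$ from $t$, there is a universally truthful mechanism that always buys
exactly an $s$--$t$ path, of cost at most $(1+\eps)\OPT(b)$. For bids in $[1,W]$,
its expected time, including all payments, is $\tO(m\sqrt n/\eps)$.
\end{theorem}

\begin{proof}
Take $\kappa$, $J$, $\theta$ and $Z_e$ from Section~\ref{sec:generic}. Draw
independent uniform variables $V_e\in[0,1)$, and put
$\xi_e=1+\theta(J-Z_e+V_e)\in[1,1+2\kappa]$. Call the integer powers of $1+\kappa$
\emph{grid values}. Round each bid up to a grid value $g_e$, set $c_e=\xi_eg_e$,
and buy the tree path $P$. Its cost is at most
$(1+\kappa)(1+2\kappa)\OPT(b)\le(1+\eps)\OPT(b)$.

If $e$ wins with grid value $g$, then $\xi_eg\le\tau_e$. So she also wins with
every smaller grid value. Pay each winner the largest grid value with which she
wins. For fixed coins this is a threshold mechanism.

To compute the payments, apply Lemma~\ref{lem:winners} with accuracy
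$\rho=\kappa/(4\sqrt n)$ in place of $\delta$. This takes expected time
$\tO(m\sqrt n/\eps)$. For each $e\in P$, it places $\tau_e$ in the interval
$[\pi_e/(1+\rho),\pi_e]$. At most one grid value $g$ has $\xi_eg$ in this interval,
and for all other grid values we know whether $e$ wins. If such a $g$ exists, we
test it by recomputing $P$, in time $O(m\log m)$.

A test is needed only if $e\in P$ and $e$ is \emph{delicate}, meaning that
$\xi_eg\in[\tau_e/(1+\rho),(1+\rho)\tau_e]$ for some grid value $g$. Condition on
the multipliers of the other edges, and on $Z_e$. At most five grid values can make
$e$ delicate, because $(1+\rho)^2(1+2\kappa)\le(1+\kappa)^4$. Each requires $\xi_e$
to lie in an interval of length at most $6\rho$. Since $\xi_e$ is uniform on an
interval of length $\theta$, the edge is delicate with conditional probability at
most $30\rho/\theta$.

Keep the other multipliers fixed. Let $I$ be the set of values of $Z_e$ for which
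$e\in P$ for some $V_e$. If $z\in I$ and $z<J$, then at $Z_e=z+1$ we have
$c_e<\tau_e$ for every $V_e$. By~\eqref{eq:Z},
$\Pr[Z_e\in I]\le2\Pr[e\in P]+1/m$. Removing the conditioning and summing over $e$,
the expected number of tests is at most
\[
 \frac{30\rho}{\theta}\,\big(2\,\mathbb E|P|+1\big)=O(J\sqrt n)=\tO(\sqrt n/\eps).
 \qedhere
\]
\end{proof}

\section{Limits of universal truthfulness}\label{sec:lower}

The payments of a universally truthful mechanism with a good ratio must carry
information about the thresholds. The following lemma makes this precise. All
results in this section allow the mechanism to buy any feasible set, minimal or
not.

\begin{lemma}\label{lem:reveal}
Consider a universally truthful mechanism with ratio $\alpha$ in a covering domain.
Fix the bids $b$, define $L_e,R_e,\tau_e$ with respect to $b$, and let $p_e$ be the
payment to $e$. Then
\begin{align*}
 \Pr[p_e>\beta]&\le\frac{(\alpha-1)R_e}{\beta-\tau_e}
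   &&\text{if }\beta>\tau_e,\\
 \Pr[p_e<\beta]&\le\frac{(\alpha-1)(L_e+\beta)}{\tau_e-\beta}
   &&\text{if }b_e<\beta<\tau_e .
\end{align*}
\end{lemma}

\begin{proof}
Let $q$ be the probability that $e$ is bought when she changes her bid to $\beta$.
The guarantee on that input gives
\[
 q\,(L_e+\beta)+(1-q)\,R_e\le\alpha\min\{R_e,\;L_e+\beta\}.
\]
This bounds $q$ by the first expression in the lemma when $\beta>\tau_e$, and
bounds $1-q$ by the second when $\beta<\tau_e$. Now fix the coins. If $p_e>\beta$,
then her price exceeds $\beta$, so she is bought at bid $\beta$. If she is bought
at bid $\beta>b_e$, then her price is at least $\beta$, so $p_e\ge\beta$.
\end{proof}

\subsection{The power of randomization}

Suppose that the feasible sets are accessible only through an oracle. Given a
positive cost vector, the oracle returns a cheapest feasible set. The
transformation of \citet{BKS15} for negative types turns one call to this oracle
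into a mechanism that is truthful in expectation and has ratio $1+\eps$, for any
$\eps>0$.

\begin{theorem}\label{thm:oracle}
Let $m\ge3$ and $1\le\alpha<\infty$. Suppose that a mechanism with oracle access is
universally truthful and has ratio $\alpha$ in every covering domain with $m$
agents. Then, for some domain and some bids, it makes at least $2(m-1)/5$ calls in
expectation.
\end{theorem}

\begin{proof}
Let $k=m-1$, and name the agents $0,1,\dots,k$. Choose $X\subseteq[k]$ uniformly at
random. A set is feasible if it contains $\{0\}$, or $[k]$, or
$[k]\setminus\{i\}$ for some $i\in X$. This is a covering domain. Put
$\beta=11\alpha k$. Agent $0$ bids $B=11\alpha(k+2\beta)$, and all others bid $1$.

If $i\in X$, then $\tau_i\le R_i\le k$, and Lemma~\ref{lem:reveal} gives
$\Pr[p_i>\beta]\le1/10$. If $i\in[k]\setminus X$, then $R_i=B$ and $L_i\le k$, and
the lemma gives $\Pr[p_i<2\beta]\le1/10$. So the guess $\{i\in[k]:p_i\le\beta\}$
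differs from $X$ in at most $k/10$ places in expectation.

A call can be answered by testing the agents of $[k]$ for membership in $X$, in
decreasing order of cost, until the first member is found. The first test of any
agent is a fair coin flip, given the past. Each call contains at most one
successful test. So if the mechanism makes $Q$ calls in expectation, then at most
$2Q$ distinct agents are tested in expectation. For each untested agent, the guess
is wrong with conditional probability $1/2$. Therefore $(k-2Q)/2\le k/10$, which
gives $Q\ge2k/5$. Some choice of $X$ is at least as bad as the average.
\end{proof}

\subsection{Exact optimality}

The next result uses the triangle gadget for replacement paths of \citet{VW18}. The
input is a complete tripartite graph with parts of size $r$ and edge weights in
$\{1,\dots,w_{\max}\}$. The task is to find the least weight of a triangle.

\begin{theorem}\label{thm:triangle}
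Let $M=3w_{\max}+r$. Suppose that a universally truthful path auction has ratio at
most $1+1/(30(r+1)M)$. Then $O(\log r)$ runs of it, on a graph with $3r+1$ vertices
and integer bids $O(rM)$, determine the least weight of a triangle with high
probability.
\end{theorem}

In particular, a nearly linear time bound with polylogarithmic dependence on
$1/\eps$ would solve this problem in nearly quadratic time, for polynomially
bounded weights.

\begin{proof}
Let the parts be $[r]$, $X$ and $X'$, and let $w$ denote the weights. Take a path
$s=v_0,\dots,v_r=t$ whose edges $e_i=(v_{i-1},v_i)$ bid $1$. For $i\in[r]$,
$x\in X$ and $y\in X'$, add the edges $(v_{i-1},x)$, $(x,y)$ and $(y,v_i)$, with
respective bids
\[
 w(i,x)+(r-i)M,\qquad w(x,y),\qquad w(y,i)+iM .
\]
A \emph{detour} is a three-edge path from some $v_{j-1}$ to some $v_{j'}$ through
$X$ and $X'$. It costs $(r-j+j')M$ plus three weights, which is more than $M$.
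Hence $L_{e_i}=r-1$.

A path that avoids $e_i$ must contain a detour with $j\le i\le j'$. If $j<j'$, this
detour alone costs more than $(r+1)M$. The best path with $j=j'=i$ costs
$r-1+rM+\Delta_i<(r+1)M$, where $\Delta_i$ is the least weight of a triangle
through $i$. So $R_{e_i}<(r+1)M$ and $\tau_{e_i}=rM+\Delta_i$.

Apply Lemma~\ref{lem:reveal} with $\beta=\tau_{e_i}\pm1/3$. The payment to $e_i$ is
within $1/3$ of the integer $\tau_{e_i}$ with probability at least $4/5$. Rounded
medians over $O(\log r)$ runs give all the $\Delta_i$.
\end{proof}

\subsection{Perfect matchings}

Now let the agents be the edges of a bipartite multigraph, and call a set feasible
if it contains a perfect matching. For polynomially bounded integer costs, an
optimal set can be found in time $m^{1+o(1)}$ \citep{CKL22}. Here even a small
constant ratio is an obstacle for universal truthfulness.

\begin{theorem}\label{thm:matching}
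Fix $k\ge3$. Suppose that a universally truthful mechanism for perfect matchings
has ratio $1.1$. Then $O(\log n)$ runs of it, on instances with $O(n+m)$ agents and
polynomially bounded integer bids, decide with bounded error whether a directed
graph with $n$ vertices and $m$ arcs has a cycle of length $k$.
\end{theorem}

\begin{proof}
As in color coding \citep{AYZ95}, color the vertices at random by residues modulo
$k$, and keep only the arcs from each color to the next. A given $k$-cycle survives
with probability $k^{1-k}$, so a constant number of colorings suffices. The length
of every surviving cycle is a multiple of $k$.

Make two copies $x,x'$ of each vertex. Join them by an edge $e_x$ with bid
$1/(100n)$, and by a parallel edge with bid $2k$. For each surviving arc $(x,y)$,
add an edge $xy'$ with bid $1$. No agent is indispensable. The arcs used by a
perfect matching form disjoint cycles. We have $L_{e_x}\le0.01$. If $x$ lies on a
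surviving $k$-cycle, then $R_{e_x}\le k+0.01$. Otherwise $R_{e_x}\ge2k$.

By Lemma~\ref{lem:reveal}, in the first case the payment to $e_x$ exceeds $1.4k$
with probability at most $0.1\cdot1.01/0.39<0.3$. In the second case it is below
$1.45k$ with probability at most $0.1\cdot1.46/0.54<0.3$. Majority votes over
$O(\log n)$ runs distinguish the two cases for all $x$. Multiplying all bids by
$100n$ makes them integers.
\end{proof}

\section{Open questions}\label{sec:open}

\xhdr{Spare edges.}
Can a universally truthful $(1+\eps)$-approximation buy exactly a path in nearly
linear time? Theorem~\ref{thm:exactpath} leaves a gap of $\sqrt n$. Spare edges let
us choose the error in each price separately. Without them, one path must start
winning at exactly the point where another stops.

\xhdr{Deterministic mechanisms.}
We use randomness to break near ties and to limit changes of the distance labels.
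Is there a deterministic truthful path auction for directed graphs with a constant
ratio and nearly linear time?

\xhdr{More applications.}
Theorem~\ref{thm:generic} holds in every covering domain, but
Section~\ref{sec:lower} suggests that fast blind estimators are special. Which
problems have them? Buying two edge-disjoint paths is a natural next case.

\end{document}
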